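\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REL}{\mathrm{REL}}

\begin{document}
\begin{frontmatter}

\title{Non-Concave Network Utility Maximization in Hyperfinite Connectionless Networks with Few Forwarding Classes: A Distributed Additive Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies rate allocation for users with non-concave utilities in connectionless networks. Convexifying each utility separately can overestimate the optimum by a constant per user. We instead convexify regions of at most $b$ links and coordinate the regions by prices. We assume that the topology is hyperfinite (for example, planar or minor-free), that each router handles a bounded number of forwarding classes, and that the normalized utilities share a modulus of continuity. Link capacities and route lengths are arbitrary. For every $\epsilon>0$, there is a region size, independent of the size of the network, for which $K$ iterations of a distributed algorithm give utility within $\epsilon m+O(1/K)$ of the optimum of the non-convex problem. Here $m$ is the number of links. Capacity and conservation constraints hold exactly, and minimum-rate guarantees hold up to a total shortfall of the same order. Our bound on the region size is of tower type, and we show that the relaxation needs exponentially large regions already with two classes. For planar networks with one class, its gap is $O(mb^{-1/4})$, even with discontinuous utilities and exact guarantees. If either the assumption on the topology or the assumption on the classes is dropped, approximation within $\epsilon m$ is NP-hard for small $\epsilon$.
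\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Network utility maximization (NUM) is the standard framework for sharing link capacity among competing users \cite{kelly}. When the utilities are concave, prices split the problem into local subproblems and lead to a global optimum. Users of video and audio streams, however, value their data rate in a step-like way, and prices can then fail \cite{lee}. Reference \cite{hande} gives conditions under which they still succeed, and \cite{fazel} treats polynomial utilities by a centralized method.

Wang et al.\ \cite{wang} consider connectionless networks, in which each router divides its traffic among prescribed next hops. They derive a hierarchy of moment problems and solve its last convex level by a distributed primal-dual method at rate $O(1/K)$. The higher levels are not convex, and the quality of the level that is solved is assessed only by simulation. Their stated goal is a distributed algorithm that approaches the optimum of the non-convex problem itself. This raises the following question. Is there a hierarchy whose levels are all convex and distributed, and in which the level needed for a given accuracy does not grow with the network?

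Existing tools do not answer it. With $n$ users and $m$ links, the Shapley--Folkman lemma bounds the gap of the price-based relaxation by a quantity of order $\min\{n,m\}$ \cite{aubin,udell,bi}. This order is attained by disjoint bottlenecks, and it gives no information when $n$ and $m$ are comparable. For all-or-nothing demands, randomized rounding is nearly optimal, but it exceeds capacities by a factor $O(\log m/\log\log m)$ \cite{chaturvedi}. Accurate formulations are known under bounded treewidth \cite{bienstock,cifuentes}.

On planar and similar graphs, approximation schemes usually delete a small separator and solve the remaining pieces \cite{lipton,baker}. The same idea shows that convex relaxations are nearly exact for labeling problems in which a few variables can be changed cheaply \cite{mezei,le}. Maximum flows can also be approximated locally when capacities and degrees are bounded \cite{csoka}. In a communication network, however, a small separator may carry almost all of the traffic, so it cannot be deleted.

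This paper shows that the separator can be priced instead. We convexify whole regions and dualize flow conservation between them. The results are as follows.
\begin{itemize}
\item Suppose that the topology is hyperfinite, each router handles boundedly many forwarding classes, and the normalized utilities share a modulus of continuity. Then regions of bounded size give a distributed algorithm that loses at most $\epsilon m+O(1/K)$ against the true optimum (Theorem~\ref{thm:main}). Minimum rates may be missed by the same total amount. When $m=O(n)$, the loss per user is arbitrarily small. To our knowledge, no such guarantee was known with arbitrary capacities and route lengths, even for centralized polynomial-time algorithms.
\item For one class on a planar topology, the gap is $O(\rho\sqrt{nq})$, where $q$ counts the interfaces between regions and $\rho$ measures non-concavity (Theorem~\ref{thm:planar}). Continuity is not needed, and minimum rates hold exactly.
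\item With two classes, the gap per link can be of order $1/\log b$ for regions of size $b$. Without the assumptions on the topology and the classes, the approximation problem is NP-hard (Theorem~\ref{thm:lower}).
\end{itemize}
The region size obtained in Theorem~\ref{thm:main} is a tower of exponentials in the accuracy. That theorem establishes what is possible and does not provide practical parameters.

\section{NOTATION}

Traffic is modeled as a fluid. A \emph{forwarding class} is a set of sources that have the same destination and the same permitted next hops at every router. The destination may be a set of interchangeable nodes, as in anycast. Every instance of \cite{wang} has this form, with at most one class per source. Under destination-based forwarding there is one class per destination.

We represent the network by a directed graph with node set $V\cup\{o\}$ and arc set $A$. A \emph{node} in $V$ is a pair consisting of a router and a class that visits it. The node $o$ stands for all sources and destinations. An \emph{arc} is a permitted use of a physical link by one class in one direction. A \emph{link} $l$ is identified with the set of its arcs and has capacity $c_l>0$.

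There are $m$ links, including those to destinations and one \emph{access link} for each of the $n$ sources. An access link consists of a single arc leaving $o$, and no other arcs leave $o$.

For $x\in\mathbb{R}^A$, let $x_l$ be its restriction to link $l$, and let $x(l)=\sum_{a\in l}x_a$ be the load of $l$. The rate $x_s$ of source $s$ is the flow on its access link. The outflow minus the inflow at node $v$ is $(\partial x)_v$, and $\|\partial x\|_W=\sum_{v\in W}|(\partial x)_v|$. The number of arcs at $v$ is $d_v\ge1$.

All random vectors take finitely many values. For a random number $X$, we write $\osc X=\max X-\min X$.

Every $\Delta\in\mathbb{R}^A$ has a \emph{conformal decomposition} into flows on simple paths and cycles. These traverse each arc in the direction given by the sign of $\Delta$, and the paths with an end at $v$ have total amount $|(\partial\Delta)_v|$.

A \emph{division} is a partition of the links into \emph{regions}. It is a \emph{$b$-division} if each region has at most $b$ links. A node of $V$ is a \emph{boundary node} if its arcs lie in more than one region. A \emph{port} is a pair consisting of a boundary node and a region incident with it. The restriction $x_R$ of $x$ to a region $R$ is extended by zero when needed.

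\section{PROBLEM FORMULATION}

Source $s$ has a utility $U_s$ and rate bounds $0\le\xi_s\le\zeta_s$. Its access link has capacity $\zeta_s$. The traffic allocation problem is
\begin{equation}\label{eq:num}
\begin{aligned}
\text{maximize}\quad & U(x)=\sum_s U_s(x_s)\\
\text{subject to}\quad & x\ge0,\qquad x(l)\le c_l\ \text{ for all } l,\qquad \xi_s\le x_s\le\zeta_s\ \text{ for all } s,\\
& (\partial x)_v=0\ \text{ for all } v\in V.
\end{aligned}
\end{equation}
We assume that it is feasible and denote its value by $\OPT$. Fix an integer $k$, a function $\varphi$ with $\varphi(b)\to0$ as $b\to\infty$, and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$.

\begin{assumption}[Hyperfiniteness]\label{as:net}
Each link has at most $k$ arcs. For every integer $b\ge1$, there is a $b$-division with at most $\varphi(b)m$ ports.
\end{assumption}

Suppose that at most $\chi$ classes visit each router, and that the graph of routers is planar or excludes a fixed minor. Then Assumption~\ref{as:net} holds with $k=2\chi$ and $\varphi(b)=O(\chi/\sqrt b)$, by the divisions of \cite{frederickson} and the separators of \cite{lipton,ast}.

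\begin{assumption}[Continuity]\label{as:util}
For every $s$, we have $\zeta_s\le1$, $U_s:[0,1]\to[0,1]$, and $|U_s(r)-U_s(r')|\le\omega(|r-r'|)$.
\end{assumption}

After normalization, the utilities $\sum_{j=0}^{\ell}p_{s,j}r^{j/\ell}$ of \cite{wang} satisfy this with $\omega(t)=\ell^2t^{1/\ell}$, by Markov's inequality for polynomials. Monotonicity is not required. We use continuity in the following form: for every $\alpha>0$ there is a $\Lambda$, depending only on $\alpha$ and $\omega$, such that
\begin{equation}\label{eq:lip}
|U_s(r)-U_s(r')|\le\alpha+\Lambda|r-r'|.
\end{equation}
Indeed, any $\Lambda\ge1/t$ works if $\omega(t)\le\alpha$.

\section{MAIN RESULTS}

We first define the relaxation and state its rounding property. We then give the distributed algorithm, followed by a stronger bound for planar networks with one class.

\subsection{Regional convex relaxation}

Fix a division. For a region $R$, let $\mathcal F_R$ be the polytope of vectors $x_R\ge0$ that obey the capacities and rate bounds in $R$ and conserve flow at all non-boundary nodes of $V$. Let $U_R$ be the total utility of the sources in $R$. Its concave envelope on $\mathcal F_R$ is
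\[
\hat U_R(x_R)=\max\{\E\,U_R(X):\ X\in\mathcal F_R,\ \E X=x_R\}.
\]
For bounded upper semicontinuous utilities, the maximum is attained and $\hat U_R$ is upper semicontinuous, by Carath\'eodory's theorem and compactness. The \emph{regional relaxation} is the convex problem
\begin{equation}\label{eq:rel}
\REL=\max\Big\{\hat U(x)=\sum_R\hat U_R(x_R):\ x_R\in\mathcal F_R\text{ for all }R,\ \ \|\partial x\|_V=0\Big\}.
\end{equation}

This is the primal form of a Lagrangian relaxation \cite{geoffrion}. We have $\REL\ge\OPT$, and merging regions can only decrease $\REL$. With one link per region, each $U_s$ is replaced by its concave envelope. That first level is already at least as tight as any relaxation that convexifies the sources separately, including the one solved in \cite{wang}.

In \eqref{eq:rel}, each region chooses a lottery, and flow is conserved between regions only on average. The next proposition removes the lotteries. It is the main technical result.

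\begin{proposition}\label{prop}
For every $\delta\in(0,1)$ there is $\gamma=\gamma(\delta,k,\varphi,\omega)>0$ with the following property. Let Assumptions~\ref{as:net} and~\ref{as:util} hold, take a division with at most $\gamma m$ ports, and let $\bar x_R\in\mathcal F_R$ for every $R$. Then there is $z\ge0$ that obeys all rate bounds and satisfies
\[
z(l)\le(1+\delta)c_l\ \text{ for all }l,\qquad
\sum_R\|\partial(z_R-\bar x_R)\|_V\le\delta m,\qquad
U(z)\ge\hat U(\bar x)-\delta m.
\]
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

The proof builds one vector that resembles a sample of the lottery on links of small capacity and resembles the mean on links of very large capacity. Links of intermediate capacity may be overloaded by a factor $k$. We therefore move only a small probability onto this vector and repeat, each time with a new range of intermediate capacities. Each link is intermediate at most once, while the variance of the rates decreases at every step.

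\subsection{Algorithm RPDA}

The regional primal-dual algorithm (RPDA) has parameters $\Lambda$, $\delta$ and $K$. Each boundary node $v$ holds a price $\theta_v$, and all other nodes have price zero. Step 1 is the Chambolle--Pock iteration \cite{cp}, also used in \cite{wang}, with the diagonal step sizes of \cite{pc}.

\medskip\noindent\textbf{Algorithm RPDA.} Start from $x^0=0$ and $\theta^0=0$.
\begin{enumerate}
\item For $t=0,\dots,K-1$, each region and then each boundary node performs the update
\begin{align*}
x_R^{t+1}&=\arg\max_{x_R\in\mathcal F_R}\ \hat U_R(x_R)-\langle\theta^t,\partial x_R\rangle-\|x_R-x_R^t\|_2^2,\\
\theta_v^{t+1}&=\theta_v^t+\big(\partial(2x^{t+1}-x^t)\big)_v/d_v .
\end{align*}
\item Let $\bar x=\frac1K\sum_{t=1}^Kx^t$. Each region maximizes
\[
U_R(z_R)-\Lambda\|\partial(z_R-\bar x_R)\|_V
\]
over all $z_R\ge0$ that obey its rate bounds and have loads at most $(1+\delta)c_l$.
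\item Each class computes a maximum flow from its sources to its destination, with capacity $z_a/(1+\delta)$ on arc $a$. The resulting vector $y$ is the output.
\end{enumerate}

\begin{theorem}\label{thm:main}
For every $\epsilon\in(0,1)$ there are $\Lambda,\delta,\gamma>0$, depending only on $\epsilon,k,\varphi,\omega$, with the following property. Let Assumptions~\ref{as:net} and~\ref{as:util} hold, and take any division with at most $\gamma m$ ports. For every $K\ge1$, the output $y$ of RPDA satisfies all constraints of \eqref{eq:num} except possibly $y_s\ge\xi_s$, and
\[
U(y)\ \ge\ \OPT-\epsilon m-\frac{\Theta}{K},\qquad
\sum_s(\xi_s-y_s)^+\ \le\ \epsilon m+\frac{\Theta}{K}.
\]
Here $\Theta=2\|x^\star\|_2^2+2k\Lambda^2m$, where $x^\star$ is an optimal solution of \eqref{eq:num}. If all $\xi_s=0$, then $y$ is feasible and
\[
\OPT\le\REL\le\OPT+\epsilon m .
\]
The division can be chosen with region size bounded in terms of $\epsilon,k,\varphi,\omega$ alone.
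\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

The division depends only on the topology and the forwarding tables, so it can be fixed in advance. Splitting a region into its connected parts creates no ports, so regions may be taken connected. In Steps 1 and 2, each region solves a problem of bounded dimension and communicates only with its boundary nodes. Step 3 can be run with messages between neighbors by the push-relabel method \cite{gt}. The number of iterations does depend on the network, through $\Theta$.

\begin{remark}
Replace each $U_s$ by its linear interpolant on a sufficiently fine grid. Then \eqref{eq:rel} is a linear program of size $O(m)$ for fixed accuracy \cite{balas}, and Step 2 requires boundedly many linear programs per region. Given the division, Theorem~\ref{thm:main} thus also yields a polynomial-time additive approximation scheme.
\end{remark}

\begin{remark}
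The bound on $\REL$ can fail when $\xi\ne0$. Let a source with $\xi_s=1$ have a single route, all of whose links after the access link have capacity $3/2$. Let $N$ pairwise non-adjacent links of that route each carry one local source of a second class, with utility $r^2$. These sources obtain at most $N/4$ in total. A region that does not contain the first source can let its flow be $1/2$ or $3/2$ with equal probability. Every $b$-division therefore credits the local sources with at least $(N-b)/2$.
\end{remark}

\subsection{Planar networks with one class}

A single class describes traffic to one destination. After reversing the arcs, it also describes streaming from interchangeable servers. In this subsection the $U_s$ are arbitrary bounded upper semicontinuous functions on $[\xi_s,\zeta_s]$, and Assumptions~\ref{as:net} and~\ref{as:util} are not imposed. Let $\rho$ be the supremum of the difference between the concave envelope of $U_s$ and $U_s$, over all sources and rates.

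\begin{theorem}\label{thm:planar}
There is an absolute constant $C$ with the following property. Suppose that there is one class, and that the links between routers in each region form a planar graph. Let region $R$ have $n_R$ sources and $q_R$ ports. For every $\bar x_R\in\mathcal F_R$ there is $z_R\in\mathcal F_R$ with
\[
\|\partial(z_R-\bar x_R)\|_V=0,\qquad U_R(z_R)\ge\hat U_R(\bar x_R)-C\rho\sqrt{n_Rq_R}.
\]
Consequently $\REL-\OPT\le C\rho\sqrt{nq}$, where $q$ is the total number of ports. In particular, a planar network with one class has a $b$-division whose gap is $O(\rho\sqrt{nm}\,b^{-1/4})$.
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\section{LOWER BOUNDS}

This section shows that the polynomial rate of Theorem~\ref{thm:planar} does not extend to two classes. It also shows that Theorem~\ref{thm:main} needs its structural assumptions, and that its error $\epsilon m$ cannot be replaced by $\epsilon n$.

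\begin{theorem}\label{thm:lower}
Let $U_s(r)=r^2$, $\xi_s=0$ and $\zeta_s=1$ for all $s$. There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $b\ge2$, some planar network with two classes has $\REL-\OPT\ge cm/\log b$ for every $b$-division.
\item[(ii)] Approximating $\OPT$ within $cm$ is NP-hard for one class on general topologies. It is also NP-hard on planar topologies with arbitrarily many classes.
\item[(iii)] Approximating $\OPT$ within $cn$ is NP-hard under Assumption~\ref{as:net} with $k=1$ and $\varphi(b)=4/\sqrt b$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Place routers at the vertices of a complete binary tree with $N=2^D$ leaves. Two sources, one of each class, reach each leaf over a shared link of capacity $1$. For a vertex $v$ of height $h$ with children $u,u'$, add two routers $p,p'$. Class 1 from $u$ and class 2 from $u'$ go to $p$. Class 2 from $u$ and class 1 from $u'$ go to $p'$. Both $p$ and $p'$ forward to $v$, and these six links have capacity $2^{h-1}$. The root has one exit link of capacity $N/2$ for each class. The blocks of the router graph are edges and copies of $K_{2,3}$, so it is planar. Also $m\le9N$.

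Consider a feasible allocation. Let $\alpha_v,\beta_v$ be the average rates of the two classes below $v$, and put $\sigma_v=1-\alpha_v-\beta_v\ge0$. The links into $v$ give $\alpha_u+\beta_{u'}\le1$ and $\alpha_{u'}+\beta_u\le1$. Hence $|\alpha_u-\alpha_{u'}|\le\sigma_u+\sigma_{u'}$, that is, $|\alpha_u-\alpha_v|\le\sigma_v$.

Let $\sigma$ be the value of $\sigma_v$ at the root. The exit links give $|\alpha_{\rm root}-\frac12|\le\sigma$. For the rates $\alpha,\beta$ at a uniformly random leaf, it follows that $\E|\alpha-\frac12|\le(D+1)\sigma$. Since $\alpha^2+\beta^2$ is at most both $\alpha+\beta$ and $\frac12+|\alpha-\frac12|$,
\[
\frac{U(x)}{N}\le\min\Big\{1-\sigma,\ \tfrac12+(D+1)\sigma\Big\}\le1-\frac1{2D+4}.
\]

The allocation with all rates $1/2$ is feasible. It is the average of the two allocations that give rate $1$ to one class and $0$ to the other, and these violate only the exit capacities. Every region without an exit link therefore earns at least $1/2$ per source, so $\REL\ge N-b$. For $D=\lceil2\log_2b\rceil+6$, the gap is at least $N/(4D+8)$.

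(ii) By \cite{petrank}, the following is NP-hard for some $\epsilon_1>0$. Given triples on $3p$ elements, with each element in boundedly many triples, distinguish whether $p$ triples can be chosen pairwise disjoint or at most $(1-\epsilon_1)p$ can.

Give each triple a router with one source, linked to a router for each of its elements. Link each element router to a common destination. All links other than access links have capacity $1/3$. Then $m=O(p)$, and the total rate is at most $p$.

In the first case $\OPT=p$. In any allocation, a source of rate above $5/6$ sends more than $1/6$ through each of its elements, so such sources have disjoint triples. In the second case this gives $\OPT\le\frac56p+\frac16(1-\epsilon_1)p$.

For the planar version, attach all sources to one hub, and link the hub to every element router. Make each source its own class, whose next hops at the hub are its three elements. The feasible rates are unchanged.

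(iii) Let the one-class instance in (ii) have $m_0$ links. Replace each link by a path of $m_0$ links of the same capacity, so that $m=m_0^2$. For $b\ge m$, use one region. For $b<m$, cut each path into $\lceil m_0/b\rceil$ segments of at most $b$ links. This gives at most $2(m/b+m_0)\le4m/\sqrt b$ ports.
\end{proof}

\section{CONCLUSIONS AND DIRECTIONS FOR FUTURE RESEARCH}

Under Assumptions~\ref{as:net} and~\ref{as:util}, non-concave NUM can be approximated within any fixed error per link by bounded regions that exchange prices and flow values. No assumption on link capacities or route lengths is needed.

Two questions remain. The first is the true region size for several classes. For $\varphi(b)=O(b^{-1/2})$, our proof gives a tower of height polynomial in $k\Lambda/\epsilon$, whereas Theorem~\ref{thm:lower} gives only an exponential lower bound. The second is whether Theorem~\ref{thm:main} holds for discontinuous utilities.

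\section*{APPENDIX A. PRELIMINARY RESULTS AND PROOF OF PROPOSITION 1}

\subsection*{A.1. Preliminary results}

The first lemma reroutes a random flow so that its fluctuations are controlled by those of its net outflows outside a set $Q$. Its proof uses a discrete comparison principle.

\begin{lemma}\label{lem:compare}
Let $X$ be a random vector on the arcs of a directed graph, and let $Q$ be a set of nodes. There is a random vector $X'$ on the same probability space such that
\begin{equation}\label{eq:reroute}
\E X'=\E X,\qquad \min X_a\le X'_a\le\max X_a\ \text{ for all }a,\qquad \partial X'=\partial X\ \text{ outside }Q,
\end{equation}
and
\[
\sum_{v\in Q}\osc(\partial X')_v\le\sum_{v\notin Q}\osc(\partial X)_v,\qquad
\osc X'_a\le\sum_{v\in W(a)}\osc(\partial X)_v .
\]
Here $W(a)$ is the union of those weak components of the graph with $Q$ deleted that contain an end of $a$.
\end{lemma}

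\begin{proof}
Let $X'$ minimize $\frac12\E\|X'\|_2^2$ subject to \eqref{eq:reroute}. These constraints are linear and $X$ satisfies them, so Lagrange multipliers exist. Thus there are constants $\mu_a$ and a random node potential $\pi$, equal to zero on $Q$, such that for each arc $a=(u,v)$ the number $X'_a$ is the projection of $\pi_u-\pi_v+\mu_a$ onto $[\min X_a,\max X_a]$. Write this as $X'=g(\pi)$.

Projection is monotone. Hence, if $\pi\le\pi'$ everywhere and $\pi_v=\pi'_v$, then $(\partial g(\pi'))_v\le(\partial g(\pi))_v$. Let $\pi^+$ be the nodewise maximum of $\pi$ over all outcomes. At a node of $Q$ every outcome attains this maximum, and at any other node some outcome does. Net outflows sum to zero, so
\[
0=\sum_v(\partial g(\pi^+))_v\le\sum_{v\in Q}\min(\partial X')_v+\sum_{v\notin Q}\max(\partial X)_v .
\]
The nodewise minimum similarly gives $0\ge\sum_{v\in Q}\max(\partial X')_v+\sum_{v\notin Q}\min(\partial X)_v$. Subtracting proves the first inequality.

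For the second, take two outcomes. Let $\Delta$ be the difference of their flows $X'$, and let $\psi$ be the difference of their potentials. Then $\psi$ strictly decreases along each arc with $\Delta_a\ne0$, in the direction of $\Delta$. A conformal decomposition of $\Delta$ therefore has no cycles, and each of its paths contains at most one node of $Q$. A path through $a$ thus avoids $Q$ on at least one side of $a$, and so has an end in $W(a)$. Hence $|\Delta_a|\le\|\partial\Delta\|_{W(a)}$.
\end{proof}

For $S\subseteq V$, join two links when both are incident with the same node of $V\setminus S$. Call the resulting connected sets of links \emph{$S$-clusters}. Each node of $V\setminus S$ belongs to exactly one cluster. Call $S$ a \emph{$b$-separator} if every $S$-cluster has at most $b$ links. Any superset of a $b$-separator is also one.

A network is \emph{$\gamma$-separable} if its links have at most $k$ arcs, $m\ge1/\gamma$, and for every $b$ it has a $b$-separator with at most $(\varphi(b)+\gamma)m$ nodes. This property persists when $\gamma$ increases. All constants below may depend on $k$ and $\varphi$.

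In the next two lemmas, an arbitrary set of links is called \emph{thin}, together with their arcs. The other links and arcs are \emph{thick}. A \emph{score} is a map $F(x)=\sum_{l\text{ thin}}f_l(x_l)$, where the $f_l$ are arbitrary maps into $[0,1]^2$.

The second lemma merges two vectors. Its last step is the vertex argument familiar from \cite{beckfiala}.

\begin{lemma}\label{lem:two}
For $M\ge1$ and $\delta\in(0,1)$, there is $\gamma>0$ such that the following holds in every $\gamma$-separable network and for every score $F$. Let $x,y\in\mathbb{R}^A$ differ by at most $M$ on each thin arc, and let $Q\subseteq V$ have at most $\gamma m$ nodes. Then there is $z$ such that:
\begin{enumerate}
\item[(a)] each $z_a$ lies between $x_a$ and $y_a$, and $z_l$ lies on the segment $[x_l,y_l]$ for each thin link $l$;
\item[(b)] $\|\partial(z-\frac{x+y}2)\|_V\le\|\partial(y-x)\|_{V\setminus Q}+\delta m$;
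\item[(c)] $\|F(z)-\frac{F(x)+F(y)}2\|_\infty\le\delta m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=\lceil3kM/\delta\rceil$. Choose $1=b_1\le\dots\le b_{L+1}$ with $b_j\varphi(b_{j+1})\le\delta/(2L)$, and put $\gamma=\delta/(2(L+3)b_L)$. For each $i$, take a $b_i$-separator with at most $(\varphi(b_i)+\gamma)m$ nodes. Let $S_j$ be the union of $Q$ and the separators with $i\ge j$. Then $S_1\supseteq\dots\supseteq S_{L+1}$, each $S_j$ is a $b_j$-separator, and
\begin{equation}\label{eq:count}
b_j(|S_{j+1}|+2)\le b_j\Big(\sum_{i>j}\varphi(b_i)+(L+3)\gamma\Big)m\le\delta m\qquad(j\le L).
\end{equation}

\emph{Choice of scale.} Put $\Delta=(y-x)/2$ and $e=\|\partial\Delta\|_{V\setminus Q}$. Let $w_v$ be the sum of $|\Delta_a|$ over the thin arcs at $v$, so that $\sum_vw_v\le kMm$. Take a conformal decomposition of the restriction of $\Delta$ to the thick arcs. At scale $j$, call one of its paths \emph{inner} if it avoids $S_j\cup\{o\}$, \emph{long} if it meets $S_{j+1}\cup\{o\}$, and \emph{bad} otherwise.

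A path is bad for at most one $j$, and then both of its ends lie in $V\setminus Q$. The paths with both ends in $V\setminus Q$ have total amount at most $(e+kMm)/2$. Let $\beta_j$ be the total amount of the bad paths at scale $j$, plus $\sum_{v\in S_j\setminus S_{j+1}}w_v$. Then $2\sum_{j\le L}\beta_j\le e+3kMm$. Fix $j\le L$ with $2\beta_j\le e+\delta m$.

\emph{Construction.} For each $S_j$-cluster $C$, let $\Delta_C$ be the sum of the following flows:
\begin{itemize}
\item the restriction of $\Delta$ to the thin links of $C$;
\item the inner paths in $C$ (each inner path lies in one cluster);
\item for each long path and each of its ends $v\in V\setminus S_j$ that belongs to $C$, the segment between $v$ and the nearest node of $S_{j+1}\cup\{o\}$ along the path.
\end{itemize}
The segments keep their direction and amount, and they may leave $C$. For numbers $t_C\in[-1,1]$, set
\[
z=\frac{x+y}2+\sum_Ct_C\Delta_C .
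\]
Two segments of the same path have no common arc, so conformality gives the first part of (a). On a thin link of $C$ we have $z_l=\frac12(x_l+y_l)+t_C\Delta_l$, which gives the second part.

Let $u=\partial\sum_Ct_C\Delta_C$. If $v\in V\setminus S_j$ belongs to $C$, then $u_v$ equals $t_C$ times the difference between $(\partial\Delta)_v$ and the net outflow of the bad paths at $v$. If $v\in S_j\setminus S_{j+1}$, then no chosen path or segment ends at $v$, so $|u_v|\le w_v$. Therefore
\[
\sum_{v\in V\setminus S_{j+1}}|u_v|\le e+2\beta_j\le2e+\delta m .
\]
Thus (b) holds provided that $u_v=0$ on $S_{j+1}$.

\emph{Choice of $t$.} Let $F_C$ be the part of $F$ coming from $C$. Impose the equations $u_v=0$ for $v\in S_{j+1}$, and the two equations $\sum_Ct_C(F_C(y)-F_C(x))=0$. Their solutions in the cube form a polytope containing $0$. At a vertex of this polytope, at most $|S_{j+1}|+2$ coordinates differ from $\pm1$. The identity
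\[
F_C(z)=\tfrac{1-t_C}2F_C(x)+\tfrac{1+t_C}2F_C(y)
\]
is exact when $t_C=\pm1$. Otherwise its error is at most $b_j$ in each coordinate. Summing over $C$ and using \eqref{eq:count} gives (c).
\end{proof}

The third lemma merges an arbitrary lottery. Lemma~\ref{lem:compare} makes it possible to reduce the lottery to boundedly many values by sampling, as in Maurey's method \cite{pisier}. Define the \emph{defect} of a random vector by
\[
\dft X=\sum_{v\in V}\min\{1,\osc(\partial X)_v\}.
\]

\begin{lemma}\label{lem:patch}
For $M\ge1$ and $\delta\in(0,1)$, there are $G$ and $\gamma>0$ such that the following holds in every $\gamma$-separable network and for every score $F$. Let $X$ be a random vector with $\dft X\le\gamma m$ and with $\osc X_a\le M$ on thin arcs. Then there is a deterministic $Y$ such that:
\begin{enumerate}
\item[(a)] for each thin link, $Y_l$ lies in the convex hull of the values of $X_l$;
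\item[(b)] for each arc, $\min X_a\le Y_a\le\max X_a$ and $|Y_a-\E X_a|\le G$;
\item[(c)] $\|\partial(Y-\E X)\|_V\le\delta m$ and $\|F(Y)-\E F(X)\|_\infty\le\delta m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $T=2^\tau$ with $6kM/\sqrt T\le\delta/2$, and put $\delta'=\delta/(2\cdot3^\tau)$. Let $\gamma'$ be given by Lemma~\ref{lem:two} for $M$ and $\delta'$. Choose $b$ with $\varphi(b)\le\gamma'/3$, and set
\[
\gamma=\min\{\gamma'/3,\ \delta'\},\qquad G=2kb(M+1).
\]
Let $Q$ consist of a $b$-separator with at most $(\varphi(b)+\gamma)m$ nodes, together with all $v\in V$ for which $\osc(\partial X)_v>1$. Then $|Q|\le\gamma'm$ and $\sum_{v\in V\setminus Q}\osc(\partial X)_v\le\gamma m$.

\emph{Rerouting.} Apply Lemma~\ref{lem:compare} to the thick arcs and the set $Q\cup\{o\}$, leaving the thin arcs unchanged. The resulting $X'$ has the same mean and score as $X$, and $\partial X'=\partial X$ on $V\setminus Q$.

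At $v\in V\setminus Q$, the net thick outflow has oscillation at most $\osc(\partial X)_v+Md_v\le(M+1)d_v$. All arcs at nodes of $W(a)$ lie in one $Q$-cluster, which has at most $2kb$ arc ends. Hence $\osc X'_a\le G$ on thick arcs. This also holds on thin arcs, since $M\le G$.

We next add the oscillations outside $Q$, those of the thick outflows on $Q$, and those of the thin outflows on $Q$:
\[
\sum_{v\in V}\osc(\partial X')_v\le\gamma m+\Big(\gamma m+M\sum_{v\in V\setminus Q}d_v\Big)+M\sum_{v\in Q}d_v\le4kMm .
\]

\emph{Sampling.} The mean of $T$ independent copies of a random number has expected absolute error at most its oscillation divided by $\sqrt T$. Hence there are values $x^1,\dots,x^T$ of $X'$ with
\begin{equation}\label{eq:sample}
\Big\|\partial\Big(\frac1T\sum_ix^i-\E X\Big)\Big\|_V+\Big\|\frac1T\sum_iF(x^i)-\E F(X)\Big\|_1\le\frac{(4kM+2)m}{\sqrt T}\le\frac{\delta m}2 .
\end{equation}

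\emph{Merging.} Merge $x^1,\dots,x^T$ in pairs for $\tau$ rounds, using Lemma~\ref{lem:two} with $Q$ and $\delta'$. Let $Y$ be the final vector. Part (a) of that lemma keeps each coordinate within the range of $X'$, and each thin link within the convex hull of its values. This justifies every application of the lemma and proves (a) and (b).

Let $e_i$ be the largest value of $\|\partial(z-\bar z)\|_V$, where $z$ is a vector produced in round $i$ and $\bar z$ is the average of the $2^i$ samples merged into it. Thus $e_0=0$. Any two such averages satisfy $\|\partial(\bar z-\bar z')\|_{V\setminus Q}\le\gamma m$. Lemma~\ref{lem:two}(b) now gives
\[
e_{i+1}\le e_i+(2e_i+\gamma m)+\delta'm\le3e_i+2\delta'm .
\]
Hence $e_\tau\le3^\tau\delta'm=\delta m/2$. The error in the score is at most $\tau\delta'm\le\delta m/2$. Together with \eqref{eq:sample}, this proves (c).
\end{proof}

\subsection*{A.2. Proof of Proposition 1}

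\begin{proof}
\emph{Parameters.} Let $\Lambda_0$ satisfy \eqref{eq:lip} with $\alpha=\delta/2$. Put $\eta=\min\{\delta/k,\ \delta/(2+4\Lambda_0)\}$, and choose $J$ with $(1-\eta^2)^J\le\eta^2$.

Start with $M_J=1$ and $\delta_J=\eta^2/J$. For $t=J,\dots,1$, let $G_t,\gamma_t$ be given by Lemma~\ref{lem:patch} for $M_t,\delta_t$, and set
\[
M_{t-1}=\max\{M_t,\ kJG_t\},\qquad\delta_{t-1}=\min\{\delta_t,\ \gamma_t/J\}.
\]
Take $\gamma=\delta_0$. Then $\gamma\le\gamma_t$ for all $t$, and $\sum_{t=1}^J\delta_t\le\eta^2$.

\emph{The initial lottery.} For each region, take a random vector in $\mathcal F_R$ that attains $\hat U_R(\bar x_R)$. Combine these independently into $X^0$. If $m<1/\gamma$, there are no ports, and the best value of $X^0$ can serve as $z$. So assume $m\ge1/\gamma$.

Split each boundary node into one copy per port, and work in this split network from now on. In it, $\|\partial(z-\bar x)\|_V$ equals the sum over regions in the proposition. Flow is conserved except at the copies, so $\dft X^0\le\gamma m$. The copies, together with the unsplit boundary nodes of the $b$-division in Assumption~\ref{as:net}, form a $b$-separator. The split network is therefore $\gamma$-separable.

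\emph{Iteration.} We construct $X^1,\dots,X^J$ with two invariants, both of which hold for $t=0$:
\begin{itemize}
\item Every value of $X^t$ is nonnegative, obeys the rate bounds, and obeys the capacity of each link with $c_l\le M_t$.
\item $\dft X^t\le(\delta_0+\dots+\delta_t)m$.
\end{itemize}
At step $t$, call a link thin if $c_l\le M_t$. All access links are thin. Use the score
\[
F(x)=\sum_s\Big(U_s(x_s),\ (x_s-\E X^{t-1}_s)^2\Big),
\]
which is only evaluated at rates in $[0,1]$. The invariants give $\osc X_a^{t-1}\le M_t$ on thin arcs and $\dft X^{t-1}\le t\delta_{t-1}m\le\gamma_tm$. Let $Y^t$ be the vector given by Lemma~\ref{lem:patch} for $X^{t-1}$. Let $X^t$ equal $Y^t$ with probability $\eta$, and let it be distributed as $X^{t-1}$ otherwise. This update imitates the resampling models of population genetics \cite{moran}.

Parts (a) and (b) of the lemma preserve the first invariant. The number $(\partial\E X^{t-1})_v$ lies between the minimum and maximum of $(\partial X^{t-1})_v$. Adding the value $Y^t$ therefore increases the oscillation at $v$ by at most $|(\partial(Y^t-\E X^{t-1}))_v|$. So part (c) preserves the second invariant.

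Set $z=\E X^J$. It is nonnegative and obeys the rate bounds. Since $\E X^t-\E X^{t-1}=\eta(Y^t-\E X^{t-1})$, part (c) gives $\|\partial(z-\bar x)\|_V\le\eta m\le\delta m$.

\emph{Loads.} Fix a link $l$, and let $\lambda_t$ be its load under $\E X^t$. Initially $\lambda_0\le c_l$. There are three cases.
\begin{itemize}
\item If $c_l\le M_t$, then $\lambda_t\le c_l$ by the first invariant.
\item If $M_t<c_l\le M_{t-1}$, then $\lambda_{t-1}\le c_l$. By (b), each arc of $l$ carries at most $c_l$ in $Y^t$. Hence $\lambda_t\le(1+(k-1)\eta)c_l$.
\item If $c_l>M_{t-1}$, then (b) gives $\lambda_t-\lambda_{t-1}\le\eta kG_t\le\eta c_l/J$.
\end{itemize}
The cases occur in this order as $t$ increases, and the second occurs at most once. Thus $z(l)\le(1+k\eta)c_l\le(1+\delta)c_l$.

\emph{Utility.} The first coordinate of the score gives $\E U(X^J)\ge\hat U(\bar x)-\eta m$. Let $\nu_t=\sum_s\operatorname{Var}X_s^t$. The second coordinate gives
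\[
\nu_t=(1-\eta)\nu_{t-1}+\eta(1-\eta)\sum_s(Y_s^t-\E X_s^{t-1})^2\le(1-\eta^2)\nu_{t-1}+\delta_tm .
\]
Since $\nu_0\le m$, we obtain $\nu_J\le2\eta^2m$. By the Cauchy--Schwarz inequality, $\sum_s\E|X_s^J-z_s|\le2\eta m$. Finally, \eqref{eq:lip} yields
\[
U(z)\ge\E U(X^J)-\tfrac{\delta}{2}m-2\Lambda_0\eta m\ge\hat U(\bar x)-\delta m .\qedhere
\]
\end{proof}

\section*{APPENDIX B. PROOF OF THEOREM 1}

\begin{proof}
Choose $\Lambda\ge4/\epsilon$ satisfying \eqref{eq:lip} with $\alpha=\epsilon/4$. Put $\delta=\epsilon/(4\Lambda)$, and take $\gamma$ from Proposition~\ref{prop}. Any $b$ with $\varphi(b)\le\gamma$ then gives the last assertion of the theorem.

\emph{Step 1.} We include the standard estimate of \cite{cp} for completeness. Let $B$ be the matrix of $\partial$ restricted to the boundary nodes, and put
\[
P=\begin{pmatrix}2I&-B^T\\-B&\operatorname{diag}(d_v)\end{pmatrix}.
\]
Each arc has two ends, so $2|\langle\theta,Bx\rangle|\le2\|x\|_2^2+\sum_vd_v\theta_v^2$. Hence $P$ is positive semidefinite and is at most twice its diagonal part.

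Write $w^t=(x^t,\theta^t)$ and $w=(x^\star,\theta)$, with $\theta$ arbitrary. Optimality of the primal update gives
\[
\hat U(x^\star)-\hat U(x^{t+1})\le\langle B^T\theta^t+2(x^{t+1}-x^t),\ x^\star-x^{t+1}\rangle .
\]
By the dual update, the second block of $P(w^{t+1}-w^t)$ is $Bx^{t+1}$. Using $Bx^\star=0$, we obtain
\begin{align*}
\hat U(x^\star)-\hat U(x^{t+1})+\langle\theta,Bx^{t+1}\rangle
&\le\langle P(w^{t+1}-w^t),\ w-w^{t+1}\rangle\\
&\le\tfrac12\|w-w^t\|_P^2-\tfrac12\|w-w^{t+1}\|_P^2 .
\end{align*}
Sum over $t$, use the concavity of $\hat U$, and take $\theta=\Lambda\operatorname{sign}(B\bar x)$. Since $\sum_vd_v\le2km$ and $\hat U(x^\star)\ge\OPT$,
\begin{equation}\label{eq:pd}
\hat U(\bar x)-\Lambda\|\partial\bar x\|_V\ge\OPT-\Theta/K .
\end{equation}

\emph{Step 2.} The vector of Proposition~\ref{prop} is feasible for the regional problems in this step. The computed $z$ therefore satisfies
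\[
U(z)-\Lambda\sum_R\|\partial(z_R-\bar x_R)\|_V\ge\hat U(\bar x)-(1+\Lambda)\delta m\ge\hat U(\bar x)-\epsilon m/2 .
\]
By the triangle inequality and \eqref{eq:pd},
\begin{equation}\label{eq:round}
U(z)-\Lambda\|\partial z\|_V\ge\OPT-\epsilon m/2-\Theta/K .
\end{equation}

\emph{Step 3.} The output conserves flow and satisfies $0\le y\le z/(1+\delta)$, so it obeys every capacity. Split $o$ into an origin and a sink, and decompose $z/(1+\delta)$ into paths and cycles. The paths from the origin that end in $V$ have total amount at most $\|\partial z\|_V$. The other paths from the origin form a feasible flow for Step 3. Hence
\begin{equation}\label{eq:trim}
\sum_s|z_s-y_s|=\sum_s(z_s-y_s)\le\delta n+\|\partial z\|_V .
\end{equation}
By \eqref{eq:lip}, $U(y)\ge U(z)-\epsilon n/2-\Lambda\|\partial z\|_V$. With \eqref{eq:round}, this proves the utility bound.

Since $U(z)\le m$ and $\OPT\ge0$, inequality \eqref{eq:round} also gives $\|\partial z\|_V\le3\epsilon m/8+\Theta/K$. As $z_s\ge\xi_s$, the bound on the shortfall follows from \eqref{eq:trim}.

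Finally, apply Steps 2 and 3 to an optimal solution $\bar x$ of \eqref{eq:rel}. The left side of \eqref{eq:pd} is then $\REL$, and the same argument gives $U(y)\ge\REL-\epsilon m$. If all $\xi_s=0$, then $y$ is feasible, so $\OPT\ge\REL-\epsilon m$.
\end{proof}

\section*{APPENDIX C. PROOF OF THEOREM 2}

Planar graphs that record the exchanges between two solutions are a standard tool in local search \cite{mustafa}, and non-crossing path decompositions are used for planar flows in \cite{traub}. The halving procedure below is a planar analogue of a method for necklace splitting \cite{alongraur}.

We use the following consequence of \cite{lipton}. For any $\beta\ge1$, a planar graph with $\nu$ vertices and maximum degree at most four can be cut into blocks of at most $\beta$ vertices by deleting at most $C_0\nu/\sqrt\beta$ edges. The constant $C_0$ is absolute.

\begin{lemma}\label{lem:split}
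Let $\Gamma$ be such a graph, and let $t^0\in[0,1]^\nu$ be constant on each component. Given $h\ge1$ affine functionals, there is $t\in[0,1]^\nu$ on which they take the same values as on $t^0$, such that only $O(\sqrt{h\nu})$ vertices have fractional values and only $O(\sqrt{h\nu})$ edges have unequal values at their ends.
\end{lemma}

\begin{proof}
If $h\ge\nu$, take $t=t^0$. Otherwise put $\beta_j=2^{-j}\nu/h$, and perform a stage for each $j=0,1,\dots$ with $\beta_j\ge1$. Initially all vertices are active.

In stage $j$, cut the active blocks (initially the components) into blocks of at most $\beta_j$ vertices. Consider the vectors in the cube that are constant on these blocks, agree with the current vector elsewhere, and preserve the functionals. They form a polytope that contains the current vector. Move to a vertex of this polytope. At most $h$ blocks then have fractional values, and only these stay active.

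Stage $j$ starts with at most $2h\beta_j$ active vertices, so it cuts at most $2C_02^{-j/2}\sqrt{h\nu}$ edges. Only cut edges can have unequal values at their ends. After the last stage the blocks are single vertices, and at most $h\le\sqrt{h\nu}$ of them are fractional.
\end{proof}

Fix a region $R$ as in Theorem~\ref{thm:planar}. With one class, opposite flows on a link can be canceled. We therefore describe each link by one signed flow, whose capacity and rate constraints form an interval.

\begin{lemma}\label{lem:exchange}
Let $n_R\ge1$ and $x,y\in\mathcal F_R$. There are a simple planar graph $H$ with at most $5n_R$ edges, whose vertices include the sources of $R$, and vectors $\phi_e$ indexed by its edges, such that:
\begin{enumerate}
\item[(a)] $\sum_e\phi_e=y-x$;
\item[(b)] $x+\sum_et_e\phi_e\in\mathcal F_R$ whenever all $t_e\in[0,1]$;
\item[(c)] $\phi_e$ changes the rate of $s$ only if $e$ is incident with $s$.
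\end{enumerate}
\end{lemma}

\begin{proof}
Replace $o$ by a separate leaf for each link incident with it, and draw the resulting graph of $R$ in the plane. Orient the links along $y-x$, delete those with zero flow, and subtract directed cycles until the flow is acyclic.

If a node $v$ has both incoming and outgoing arcs, then some arcs $(u,v)$ and $(v,w)$ are consecutive around $v$. Draw a new arc $(u,w)$ alongside them, move the smaller of their flows onto it, and delete any emptied arc. This preserves planarity, acyclicity and net outflows, and it lowers the degree of $v$. Repeat until $v$ has arcs of only one kind, and treat all nodes in turn. A node gains an incoming or outgoing arc only if it already has one, so each node is treated once.

The final arcs form a planar graph on leaves and boundary nodes. They represent the paths of a conformal decomposition of $y-x$. Combine all paths between the same two source leaves into one edge. For each source, combine its paths to non-sources into one pendant edge. Combine all other paths, and the cycles, into one isolated edge. There are at most $3n_R+n_R+1$ edges. Let $\phi_e$ be the flow represented by $e$.

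Parts (a) and (c) follow from the construction. Each $\phi_e$ conserves flow at non-boundary nodes, and conformality keeps every link flow between its values in $x$ and $y$. This gives (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Take a lottery attaining $\hat U_R(\bar x_R)$. If $n_R=0$, let $z_R=\bar x_R$. If $q_R=0$, let $z_R$ be the best value of the lottery. Otherwise we repeatedly shrink its support while preserving its mean net flow at every port.

Suppose that the lottery has $N\ge2$ values. Pair up the $2\lceil N/4\rceil$ least likely ones. Each has probability at most $1/(N-2\lceil N/4\rceil+1)\le4/N$, so each pair has probability at most $8/N$.

For a pair $x,y$, take $H$ from Lemma~\ref{lem:exchange}, and put $z(t)=x+\sum_et_e\phi_e$. Form a graph whose vertices are the edges of $H$, by joining the edges at each source into a path in their cyclic order. This is a subgraph of the medial graph of $H$, so it is planar and has maximum degree at most four. Let $\Gamma$ be the disjoint union of these graphs over all pairs. It has at most $5n_RN$ vertices. On each pair, let $t^0$ equal the conditional probability of $y$.

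For each pair, let $\bar U_s$ be an affine function that agrees with $U_s$ at $x_s$ and $y_s$. Between these rates, $\bar U_s$ lies below the concave envelope, so $U_s\ge\bar U_s-\rho$. Moreover, $U_s(z(t)_s)=\bar U_s(z(t)_s)$ if the edges at $s$ all have $t_e=0$ or all have $t_e=1$.

Apply Lemma~\ref{lem:split} to $q_R+1$ functionals. They are the net flows of $z(t)$ at the ports and the quantity $\sum_s\bar U_s(z(t)_s)$, each summed over the pairs with their probabilities as weights. Replace each pair by the resulting $z(t)$, with the probability of the pair. The mean port flows are unchanged.

A source can lose utility relative to $\bar U_s$ only if its path in $\Gamma$ has a fractional vertex or an edge with unequal values. Each vertex or edge of $\Gamma$ lies on at most two such paths. The expected utility therefore decreases by at most
\[
\frac8N\,\rho\cdot O\big(\sqrt{q_Rn_RN}\big)=O\big(\rho\sqrt{q_Rn_R/N}\big).
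\]
The new lottery has at most $3N/4$ values. The losses are thus dominated by a geometric series, and they total $O(\rho\sqrt{q_Rn_R})$ by the time one value remains. This value is $z_R$.

Apply this in every region to an optimal solution of \eqref{eq:rel}. The resulting $z$ is feasible for \eqref{eq:num}, and $\sum_R\sqrt{n_Rq_R}\le\sqrt{nq}$. A planar network has a $b$-division with $q=O(m/\sqrt b)$, which gives the last assertion.
\end{proof}

\end{document}
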